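# Over-Fitting Makes Gradient Boosted Stumps Nearly Minimax Feature Selectors in Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature importance is usually read off a boosted model that was tuned for prediction. We show that this can lose a polynomial factor in the sample size $n$. We study additive regression with a bounded response, components of bounded variation, and $n^{o(1)}$ binned features whose dependence is smooth and non-degenerate. We prove that ordinary greedy boosting of stumps, run far past the best stopping time for prediction and scored by a held-out covariance, selects the relevant features as soon as their components have variance $n^{-3/4+\varepsilon}$. This holds for every learning rate in $(0,1]$ and every $\ell_2$ penalty in $[0,n]$. No method can improve the exponent $3/4$, and the threshold lies well below the minimax estimation error $n^{-2/3}$. The over-fitting cannot be avoided: a selector that works from the fitted stumps must incur excess risk of nearly $n^{2\beta-2}$ to find features of variance $n^{-\beta}$, for $2/3<\beta<3/4$. For independent features and uniformly weak signals, trees of any fixed depth also reach the optimal threshold when the $\ell_2$ penalty is of order $n$.

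## 1 INTRODUCTION

Gradient boosted trees (Friedman, 2001; Chen and Guestrin, 2016) are often used to decide which features of a dataset matter. One fits the model, stops when the validation loss no longer improves, and ranks the features by a global feature attribution (GFA). Much work has gone into removing the bias of such scores. Much less is known about their power, that is, about how weak a feature they can find.

Sun (2022) proposed building a GFA from an individualized feature attribution (IFA) by taking an inner product on held-out data. That paper introduces an IFA called PreDecomp and two families of scores. TreeInner pairs the attribution of each tree with the residual that the tree was fitted to. ForestInner pairs the attribution of the whole model with the label. The experiments there led to two hypotheses. The first is that over-fitting may improve feature selection. The second is that TreeInner selects well because it is biased downward on noisy features.

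We examine both hypotheses for additive models with components of bounded variation. In this setting over-fitting does help, and it is what makes boosting an optimal selector. Downward bias can destroy this advantage. Our contributions are as follows.

- We prove that over-fitted boosted stumps, scored by a variant of ForestInner, select features at the variance threshold $n^{-3/4+\varepsilon}$ (Theorem 1). The $n^{o(1)}$ binned features may be smoothly dependent, and weak components may occur alongside strong ones. The exponent is minimax optimal (Proposition 1).
- We reach the same threshold with greedy trees of any fixed depth, provided that the features are independent, the signal is uniformly of size about $n^{-1/4}$ or less, and the $\ell_2$ penalty is of order $n$ (Theorem 2).
- We prove a trade-off between selection and prediction for selectors that work from boosted stumps (Theorem 3 and Corollary 2). A selector that stops with excess risk $n^{-2/3+o(1)}$ cannot beat the exponent $2/3$. Reaching $3/4$ costs excess risk $n^{-1/2+o(1)}$.
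- We show that, for a single feature and stumps with a small learning rate, positive TreeInner scores cannot beat the exponent $2/3$ at any number of rounds (Theorem 4).

### 1.1 Related Works

**Importance Scores for Trees.** Li et al. (2019), Zhou and Hooker (2021), and Li and Melikechi (2026) study and correct the bias of impurity importance. Klusowski and Tian (2021) prove screening guarantees for a single optimal stump. They allow far more features than we do, but their score measures marginal association. We know of no earlier minimax guarantee for feature selection by greedy tree boosting.

**Minimax Testing.** It is classical that signals can be detected before they can be estimated (Ingster and Suslina, 2003). Our exponent is the one that the Besov testing rate of Lepski and Spokoiny (1999) gives for one derivative in $L^1$, and our minimax lower bound uses their kind of sparse prior. Wahl (2014) obtains testing rates for Sobolev components under dependence, by searching over subsets of features with linear projections.

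The closest precedent is Liu and Cheng (2018), who show that kernel gradient descent should be stopped later for testing than for estimation. Their iterates are linear in the labels and are analyzed spectrally, which is not possible for greedy splits. Our score is a sample-split covariance in the spirit of the projected covariance measure (Lundborg et al., 2024).

**Greedy Approximation.** Boosting stumps is a form of matching pursuit. Its convergence bounds for general dictionaries lose polynomial factors (DeVore and Temlyakov, 1996; Klusowski and Siegel, 2023), so we need an argument specific to stumps. We borrow an inequality of Jones (1987) and the adaptive partitions of Birman and Solomjak (1967). Ki and Guntuboyina (2026) analyze the optimization problem behind XGBoost, and leave the greedy iterations open.

### 1.2 Organization

Section 2 describes the model, the algorithm and the scores. Section 3 gives the optimality results, and Section 4 gives the lower bounds for early stopping and TreeInner. Section 5 discusses limitations. All proofs are in the supplementary material.

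## 2 BOOSTING AND ITS ATTRIBUTIONS

### 2.1 Background and Notations

We observe independent datasets $\mathcal D_{\rm train}$ and $\mathcal D_{\rm valid}$, each containing $n$ iid copies of $(X,Y)$ with $|Y|\le1$. Feature $X_k$ takes values in $\{1,\dots,d_k\}$, where $2\le d_k\le n^{3/4}$ and $1\le k\le p$. Corollary 1 covers binned continuous features.

We write $\langle u,v\rangle=\mathbb E[uv]$ and $\|u\|^2=\langle u,u\rangle$. The subscripts $n$ and $\rm val$ denote the training and validation averages. The total variation of a univariate function is $\mathrm{TV}(u)=\sum_t|u(t+1)-u(t)|$.

Let $\mathcal H$ be the space of additive functions $u=u_0+\sum_ku_k(X_k)$, where $u_0$ is constant and $\mathbb Eu_k=0$. Let
$$f^*=h_0+\sum_{k=1}^ph_k(X_k)$$
be the $L^2$ projection of $Y$ on $\mathcal H$. This is the regression function whenever the latter is additive. Feature $k$ is *relevant* if $h_k\ne0$. For $j\ne k$ define
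$$q_{jk}(s,t)=\frac{P(X_j=s,X_k=t)}{P(X_j=s)P(X_k=t)},$$
$$\Delta_{jk}(s,t)=q_{jk}(s+1,t+1)-q_{jk}(s+1,t)-q_{jk}(s,t+1)+q_{jk}(s,t).$$

**Assumption 1.** There is $\Lambda\ge1$ with $p\Lambda=n^{o(1)}$ such that:

- (a) $\Lambda^{-1}\le d_kP(X_k=t)\le\Lambda$ for all $k,t$;
- (b) $\sum_k\|u_k\|^2\le\Lambda\|\sum_ku_k\|^2$ for all centered functions $u_k(X_k)$;
- (c) $\sum_{s,t}|\Delta_{jk}(s,t)|\le\Lambda$ for all $j\ne k$;
- (d) $\mathrm{TV}(h_k)\le\Lambda$ for all $k$.

Part (b) makes the components identifiable, and part (c) says that the dependence is smooth. Both hold for independent features, and neither requires the dependence to be weak. All limits are as $n\to\infty$. The distribution and the hyperparameters may change with $n$.

We use XGBoost's algorithm for the squared loss, with learning rate $\alpha\in(0,1]$ and $\ell_2$ penalty $\lambda\in[0,n]$. Put $\mu=\lambda/n$, $f_{[0]}=0$ and $r_m=Y-f_{[m]}$. A *stump* is a tuple $(k,t,a,b)$ with $0\le t\le d_k$, identified with the function
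$$g=a\mathbf 1\{X_k\le t\}+b\mathbf 1\{X_k>t\}.$$
The cases $t\in\{0,d_k\}$ give a tree with a single leaf. Round $m$ chooses
$$g_m\in\arg\min_g\ \|r_{m-1}-g\|_n^2+\mu(a^2+b^2) \tag{1}$$
and sets $f_m=\alpha g_m$ and $f_{[m]}=f_{[m-1]}+f_m$. Ties are broken by a fixed order in which the single leaf comes first.

A deeper tree starts from the same root split and continues greedily while the gain is positive. Its leaf values are $G_A/(n_A+\lambda)$, where $G_A$ is the sum of the $n_A$ training residuals in leaf $A$. At any depth, define
$$c_m^2=\frac1n\sum_{\text{leaves }A}\frac{G_A^2}{n_A+\lambda},\qquad T(\sigma)=\min\{m\ge0:c_{m+1}\le\sigma\}.$$
Thus $nc_m^2$ is the structure score that XGBoost computes for tree $m$.

### 2.2 Held-Out Scores

For a stump, the PreDecomp attribution $f_{m,k}$ equals $f_m-p_m(\text{root})$ if the stump splits on feature $k$, and zero otherwise. Here $p_m(\text{root})=\alpha\langle r_{m-1},1\rangle_n/(1+\mu)$. Hence $f_{[M],k}=\sum_{m\le M}f_{m,k}$ is the $k$-th component of $f_{[M]}$ up to a constant.

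**Definition 1 (Held-Out Scores).** With $\mathrm{Cov}_{\rm val}$ the empirical covariance on $\mathcal D_{\rm valid}$,
$$\begin{aligned}
\mathrm{TreeInner}_k(M)&=\sum_{m\le M}\mathrm{Cov}_{\rm val}\big(f_{m,k},\,Y-f_{[m-1]}\big),\\
\mathrm{ForestInner}_k(M)&=\mathrm{Cov}_{\rm val}\big(f_{[M],k},\,Y\big),\\
\mathrm{PartialInner}_k(M)&=\mathrm{Cov}_{\rm val}\Big(f_{[M],k},\,Y-\sum_{j\ne k}f_{[M],j}\Big).
\end{aligned}$$

The first two are the scores of Sun (2022), rescaled and with covariances in place of inner products. We center because PreDecomp need not have mean zero when $\lambda>0$. The third score removes what the other features explain, which matters under dependence.

## 3 FEATURE SELECTION WITH OVER-FITTED TREES

### 3.1 Stumps with Dependent Features

We stop boosting when the structure score first falls to $n^{-1/2}$ or below. For comparison, a stump fitted to pure noise has a score of order at least one. The rule therefore keeps fitting long after individual splits have ceased to be significant.

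**Theorem 1 (Optimal Selection).** Fix $\varepsilon>0$ and suppose that Assumption 1 holds. Boost stumps with any $\alpha\in(0,1]$ and $\lambda\in[0,n]$ for $M=T(n^{-3/4})$ rounds, and let $S_k=\mathrm{PartialInner}_k(M)$. With probability tending to one,
$$\max_k\Big|\sqrt{\max(S_k,0)}-\|h_k\|\Big|\le n^{-3/8+\varepsilon}
\qquad\text{and}\qquad
\|f_{[M]}-f^*\|^2\le n^{-1/2+2\varepsilon}. \tag{2}$$
In particular, $\{k:S_k>n^{-3/4+2\varepsilon}\}$ contains no irrelevant feature and contains every feature with $\|h_k\|^2>4n^{-3/4+2\varepsilon}$. If the features are independent, the same holds for ForestInner.

*Proof.* See Section 7.1. ∎

The exponent comes from the following balance. At time $T(\sigma)$, the residual has inner product about $\sigma$ or less with every function of bounded variation. So the model has absorbed any component of variance larger than $\sigma$. It has also absorbed noise of norm about $1/(n\sigma)$. That noise enters the prediction error as $(n\sigma)^{-2}$, but it enters a held-out covariance only as $(n\sigma)^{-1}n^{-1/2}$. Equating these with $\sigma$ gives $n^{-2/3}$ for prediction and $n^{-3/4}$ for selection.

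The main difficulty is to show that the errors made while greedily fitting strong components do not contaminate the scores of the other features. Proposition 2 in Section 6 provides this control.

**Corollary 1 (Continuous Features).** Let $U\in[0,1]^p$ have uniform marginals, and let $\mathbb E(Y|U)=\tilde h_0+\sum_k\tilde h_k(U_k)$ with centered $\tilde h_k$. Suppose that $p\Lambda=n^{o(1)}$, that $\mathrm{TV}(\tilde h_k)\le\Lambda$, and that Assumption 1(b) holds for $U$. Suppose also that each pair of features has a $C^2$ density $q$ with $\iint|\partial_1\partial_2q|\le\Lambda$. Cut each feature into $\lfloor n^{3/4}\rfloor$ equal bins. Then the first bound in (2) holds with $\tilde h_k$ in place of $h_k$, with probability tending to one.

*Proof.* See Section 7.2. ∎

### 3.2 Deeper Trees under $\ell_2$ Regularization

Deeper trees can fit noise through small leaves. A penalty of order $n$ bounds every leaf value in terms of $c_m$, and for weak signals this is enough.

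**Theorem 2 (Any Fixed Depth).** Fix $\varepsilon\in(0,1/4)$ and a depth $D$. In addition to Assumption 1, suppose that

- the features are independent and $\mathbb E(Y|X)=f^*$;
- $|h_0|$ and all $\|h_k\|_\infty$ are at most $\Lambda n^{-1/4}$;
- $n/\Lambda\le\lambda\le n$.

Boost trees of depth at most $D$ with any $\alpha\in(0,1]$ for $M=T(n^{-3/4+\varepsilon/2})$ rounds. Let $\hat\phi_k$ be the interventional SHAP attribution of $f_{[M]}$ (Lundberg et al., 2020), computed with an independent background sample of size $n$. With probability tending to one,
$$\max_k\big|\mathrm{Cov}_{\rm val}(\hat\phi_k,Y)-\|h_k\|^2\big|\le n^{-3/4+\varepsilon}.$$

*Proof.* See Section 7.3. ∎

### 3.3 Minimax Lower Bound

**Proposition 1.** Let $v_n=o(n^{-3/4})$, and consider the distributions allowed in Theorem 2 with $\Lambda=2$. For every test of $h_1=0$ against $\|h_1\|^2\ge v_n$ based on $2n$ observations, the two worst-case error probabilities sum to at least $1-o(1)$.

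*Proof.* See Section 7.4. ∎

These distributions are also allowed in Theorem 1, so both theorems have the optimal exponent.

## 4 THE PRICE OF EARLY STOPPING AND OF NEGATIVE BIAS

### 4.1 Selection Requires Over-Fitting

There are features that leave no trace on the fitted trees until the model has permanently over-fitted.

**Theorem 3 (Selection–Prediction Trade-Off).** Fix $p\ge1$, $\beta\in(2/3,3/4)$ and $\varepsilon\in(0,3\beta-2)$. Boost stumps with $\alpha\in[1/n,1]$ and $\lambda\in[0,n]$. There are distributions $P_0,\dots,P_p$ with independent features that satisfy Assumption 1 with $\Lambda=4$ and have the following properties.

Under $P_0$ no feature is relevant. Under $P_k$ only feature $k$ is relevant, and $\|h_k\|^2\ge n^{-\beta}$. There is a round $T$, determined by the $P_0$ training data, and for each $k$ a coupling of the $P_0$ and $P_k$ datasets, such that with probability tending to one:

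1. the two runs have the same labels and the same first $T+1$ trees, and these trees send corresponding training and validation samples to the same leaves;
2. in both runs, $\|f_{[m]}-f^*\|^2\ge n^{2\beta-2-\varepsilon}$ for all $m\ge T$.

*Proof.* See Section 7.5. ∎

Call a selector *model-based* if it inspects the trees in order, together with the labels and the leaf memberships of all samples. It stops at a round $M$ of its choice after seeing at most $M+1$ trees, and names a feature. This covers stopping by validation loss, followed by ranking with total gain, permutation importance, mean absolute SHAP, or any score in Definition 1.

**Corollary 2.** In the setting of Theorem 3, suppose that a model-based selector stops with $\|f_{[M]}-f^*\|^2<n^{2\beta-2-\varepsilon}$, with probability tending to one under $P_0$. Then its probability of naming the relevant feature, averaged over $P_1,\dots,P_p$, is at most $1/p+o(1)$.

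*Proof.* By part 2, $M<T$ under $P_0$ with probability tending to one. By part 1, the selector then gives the same output under $P_k$ as under $P_0$. The probabilities of its $p$ possible outputs under $P_0$ sum to one. ∎

As $\beta\uparrow3/4$, the required risk approaches $n^{-1/2}$, which matches (2). For any $\beta>2/3$ and small enough $\varepsilon$, it exceeds the minimax estimation error $n^{-2/3}$ (Sadhanala and Tibshirani, 2019) by a power of $n$.

### 4.2 TreeInner

With a small learning rate, TreeInner subtracts about half the variance of the fitted component from the covariance with the label. This penalty overwhelms the signal that over-fitting uncovers.

**Theorem 4.** There is an absolute constant $C_0$ with the following property. In Theorem 3, take $p=1$ and $1/n\le\alpha\le(\log n)^{-C_0}$. With probability tending to one, the sequence
$$\big(\max\{\mathrm{TreeInner}_1(M),0\}\big)_{M\ge1}$$
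is the same under $P_0$ and $P_1$. For $\lambda=0$, this also holds for the original uncentered TreeInner.

*Proof.* See Section 7.6. ∎

So comparing TreeInner with a nonnegative threshold cannot detect this feature at any number of rounds. ForestInner, which has expectation zero under $P_0$, detects it by Theorem 1.

## 5 DISCUSSION

For boosted stumps in additive models, prediction and selection call for polynomially different stopping levels. A held-out covariance tolerates much more fitted noise than the validation loss does, and this tolerance is enough to reach the minimax exponent.

### 5.1 Limitations

The upper bounds lose a factor $n^\varepsilon$ and require the squared loss, binned features and $p=n^{o(1)}$. Assumption 1(c) excludes some common designs, such as finely binned correlated Gaussians. Deeper trees are covered only for independent features and weak signals, and Section 4 concerns stumps only.

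Theorem 4 is about thresholding one score. It does not address ranking, and it does not contradict the good AUC of TreeInner in the experiments of Sun (2022). Our results are asymptotic, and we report no experiments.

### 5.2 Societal Impact

Boosted models are used in audits and in scientific screening. Our results show that a negligible importance score from a well-tuned model is not evidence that a feature has no detectable effect. A model over-fitted for the purpose of selection should not also be used for prediction.

---

# Supplementary Materials

## 6 THE PATH OF BOOSTED STUMPS

### 6.1 Preliminaries

We write $x\lesssim y$ if $x\le(p\Lambda\log n)^Cy$ for all large $n$, and $\tilde O(y)$ for a quantity whose absolute value is $\lesssim y$. The exponent $C$ is absolute, except in Section 6.4 and Sections 7.1–7.3, where it may depend on $\theta$, $\varepsilon$ and $D$. The hidden factors are always $n^{o(1)}$.

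Put $\xi=Y-f^*$ and $e_m=f^*-f_{[m]}$, so that $r_m=\xi+e_m$. The components of $e_m$ are $e_{m,0},\dots,e_{m,p}$. Note that $|\xi|\lesssim1$ and that $\xi$ is orthogonal to $\mathcal H$. Put $\eta=n^{-1/8}$.

**A good event.** The matrix Chernoff bound (Tropp, 2012, Theorem 1.1) has the following consequence. Suppose that $\|u\|_\infty^2\le L\|u\|^2$ on a linear space of functions, and let $0<t\le1$. Then $|\langle u,v\rangle_n-\langle u,v\rangle|\le t\|u\|\|v\|$ on that space, with probability at least $1-2Le^{-nt^2/(3L)}$.

By Assumption 1(a,b), this applies to $\mathcal H$ with $L\lesssim n^{3/4}$. Hence, with probability tending to one,
$$|\langle u,v\rangle_n-\langle u,v\rangle|\lesssim\eta\|u\|\|v\|\quad\text{for all }u,v\in\mathcal H, \tag{G1}$$
$$|\langle\xi,\mathbf 1\{X_k\in I\}\rangle_n|\lesssim\sqrt{P(X_k\in I)/n}\quad\text{for all }k\text{ and all intervals }I, \tag{G2}$$
$$|\langle\xi,h_k\rangle_n|\lesssim n^{-1/2}\|h_k\|\quad\text{for all }k. \tag{G3}$$
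Here (G2) follows from Bernstein's inequality and a union bound, since $P(X_k\in I)\ge n^{-3/4}/\Lambda$. Property (G3) follows from Chebyshev's inequality. The rest of Section 6 is deterministic on this event.

**Dependence.** Let $\chi_{k,t}=\mathbf 1\{X_k>t\}-P(X_k>t)$. For a centered function $u(X_k)$, define
$$W(u)=\max_t|\langle u,\chi_{k,t}\rangle|\le\mathbb E|u|.$$
We have $q_{jk}-1=\sum_{s,t}\Delta_{jk}(s,t)\chi_{j,s}\chi_{k,t}$. Indeed, both sides have the same mixed differences, and both average to zero in either variable under its marginal law. So for centered $u(X_j)$ and $v(X_k)$ with $j\ne k$,
$$q_{jk}\le1+\Lambda,\qquad \mathrm{TV}(\mathbb E[u|X_k])\le\Lambda W(u),\qquad|\langle u,v\rangle|\le\Lambda W(u)W(v). \tag{3}$$

**Energy.** For a stump $g$, put $|g|^2=\|g\|^2+\mu(a^2+b^2)$, and define $|g|_n$ likewise from $\|g\|_n$. By (G1), these are within a factor $2$ of each other. For $u\in\mathcal H$ let
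$$\|u\|_*=\inf\Big\{\sum_i|g^i|:u=\sum_ig^i,\ g^i\text{ stumps}\Big\}.$$
Then $\|u\|\le\|u\|_*$. A univariate $u$ is a sum of stumps on its own feature with $\sum_i|g^i|\lesssim|\mathbb Eu|+\mathrm{TV}(u)$.

The class of stumps is closed under scaling, so (1) gives
$$|g_m|_n=c_m,\qquad\langle r_{m-1},g_m\rangle_n=c_m^2,\qquad|\langle r_{m-1},g\rangle_n|\le c_m|g|_n\ \text{ for every stump }g. \tag{4}$$
Round $m$ lowers the squared training norm of the residual by $2\alpha c_m^2-\alpha^2\|g_m\|_n^2$. With $E(l,m)=\sum_{l<i\le m}\alpha c_i^2$, it follows that
$$E(l,m)\le\|r_l\|_n^2-\|r_m\|_n^2\le2E(l,m). \tag{5}$$
In particular, $c_m\le\|r_{m-1}\|_n\le1$ and $T(\sigma)\le1/(\alpha\sigma^2)$. If $c_i\ge\sigma$ for $l<i\le m$, then
$$\|f_{[m]}-f_{[l]}\|_*\le2\sum_{l<i\le m}\alpha c_i\le2E(l,m)/\sigma. \tag{6}$$

### 6.2 Smoothing a Stump

Fix a feature $k$, write $d=d_k$, and put $w(t)=\mu+\min(t,d-t)/d$. For an interval $I=\{x+1,\dots,x'\}$ define
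$$|I|=(x'-x)/d,\qquad w(I)=\max_{x\le t\le x'}w(t),\qquad\ell(I)=|I|/w(I).$$
A threshold $t$ is *inside* $I$ if $x<t<x'$.

For $0<\kappa\le1/2$, a partition into intervals is *$\kappa$-fine* if each interval is a single value or has $\ell(I)\le\kappa$. Let $\Pi$ denote conditional expectation given the partition. If a stump $g$ has its threshold $t$ inside an interval $I$ of such a partition, then $w(t)\ge w(I)-|I|\ge w(I)/2$. Assumption 1(a) therefore gives
$$(a^2+b^2)\,w(I)\lesssim|g|^2. \tag{7}$$

**Lemma 1.** Let $u$ be a constant plus a sum of stumps $g^i$ on feature $k$, with $\sum_i|g^i|\le B$. For each $\kappa\in(0,1/2]$ there is a $\kappa$-fine partition such that
$$\|u-\Pi u\|\lesssim B\kappa\qquad\text{and}\qquad\|v\|_*\lesssim\|v\|/\kappa\ \text{ whenever }v=\Pi v.$$
If $B=0$, the partition has $\lesssim1/\kappa$ intervals.

*Proof.* Let $\nu(I)$ be the sum of $|g^i|$ over the stumps with threshold inside $I$. Start from the whole range. Bisect, as evenly as possible, every interval with at least two values for which
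$$\ell(I)>\kappa\qquad\text{or}\qquad\ell(I)\nu(I)>B\kappa^2.$$
The whole range has $\ell\ge2/3$, so it is bisected. There are $O(\log n)$ generations.

The intervals bisected in one generation are disjoint and have comparable lengths. Those with $\ell(I)>\kappa$ lie within relative distance $|I|/\kappa$ of an end of the range, so there are $O(1/\kappa)$ of them. This proves the last claim. These intervals contribute $O(\kappa^{-2})$ to $\sum1/\ell(I)$, and the other bisected intervals contribute at most $\sum\nu(I)/(B\kappa^2)\le\kappa^{-2}$. A child $I'$ of $I$ has $\ell(I')\ge\ell(I)/3$. So the final partition satisfies $\sum_I1/\ell(I)\lesssim\kappa^{-2}$.

Write $\mathbf 1_I$ as a difference of two left tails or of two right tails, whichever are shorter. This gives $\|\mathbf 1_I\|_*\lesssim\sqrt{w(I)}$. For $v=\sum_Iv_I\mathbf 1_I$, Cauchy–Schwarz now yields
$$\|v\|_*\lesssim\Big(\sum_Iv_I^2|I|\Big)^{1/2}\Big(\sum_I1/\ell(I)\Big)^{1/2}\lesssim\|v\|/\kappa.$$

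By (7), the oscillation of $u$ on $I$ is $\lesssim\nu(I)/\sqrt{w(I)}$. Hence $\|u-\Pi u\|^2\lesssim\sum_I\ell(I)\nu(I)^2\le B^2\kappa^2$. ∎

The next lemma uses the optimality of the split point. It says that the fine-scale part of a greedy stump is almost nonnegatively correlated with the residual.

**Lemma 2.** Take a $\kappa$-fine partition and a stump $g$ on feature $k$, and let $v=g-\Pi g$. Then
$$\|v\|\lesssim\sqrt\kappa\,|g|,\qquad W(v)\lesssim\kappa|g|,\qquad|\langle\xi,v\rangle_n|\lesssim\sqrt{\kappa/n}\,|g|.$$
If $g=g_m$, then also $-\langle r_{m-1},v\rangle_n\lesssim\kappa c_m^2$.

*Proof.* We have $v=0$ unless the threshold is inside some interval $I$. In that case $P(X_k\in I)\lesssim\kappa w(I)\lesssim\kappa$, and (7) gives
$$(a^2+b^2)P(X_k\in I)\lesssim\kappa|g|^2.$$
The function $v$ is supported on $I$, is bounded by $|a-b|$, and is constant on each side of the threshold within $I$. The first bound follows. The second follows from $W(v)\le P(X_k\in I)^{1/2}\|v\|$, and the third from (G2).

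Let $g^-$ and $g^+$ be the stumps obtained by moving the threshold of $g$ to the two ends of $I$, keeping $a$ and $b$. Then $\Pi g$ is a convex combination of $g^-$ and $g^+$. All three stumps have the same penalty. So for $g=g_m$, (1) gives $\|r_{m-1}-g\|_n\le\|r_{m-1}-g^\pm\|_n$. Consequently
$$-2\langle r_{m-1},g-g^\pm\rangle_n\le\|g^\pm\|_n^2-\|g\|_n^2\le(a^2+b^2)\|\mathbf 1_I\|_n^2\lesssim\kappa c_m^2.$$
Taking the convex combination completes the proof. ∎

### 6.3 Noise and Interference between Features

**Lemma 3.** For all $u\in\mathcal H$, we have $|\langle\xi,u\rangle_n|\lesssim(\|u\|\,\|u\|_*/n)^{1/2}$. Moreover, for $l\le m\le T(\sigma)$,
$$\|e_m\|^2+E(l,m)\lesssim\|e_l\|^2+(n\sigma)^{-2}. \tag{8}$$

*Proof.* Let $u\ne0$. Write $u=\sum_ig^i$ with $\sum_i|g^i|\le2\|u\|_*$, and put $\kappa=\|u\|/(2\|u\|_*)\le1/2$. For each feature take a $\kappa$-fine partition with $\lesssim1/\kappa$ intervals, and let
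$$\bar u=\sum_i\Pi g^i=u_0+\sum_k\Pi u_k.$$
By (G2), Cauchy–Schwarz and Assumption 1(b), $|\langle\xi,\bar u\rangle_n|\lesssim\|u\|/\sqrt{\kappa n}$. By Lemma 2, $|\langle\xi,u-\bar u\rangle_n|\lesssim\sqrt{\kappa/n}\,\|u\|_*$. This proves the first claim.

Substituting $r_i=\xi+e_i$ in (5) gives
$$\|e_m\|_n^2+E(l,m)\le\|e_l\|_n^2+2\langle\xi,e_l-e_m\rangle_n.$$
By the first claim and (6), the last term is
$$\lesssim\big((\|e_l\|+\|e_m\|)\,E(l,m)/(n\sigma)\big)^{1/2}.$$
Now use (G1), and apply the inequality of arithmetic and geometric means twice, to absorb first $E(l,m)$ and then $\|e_m\|^2$. ∎

**Lemma 4.** Let $\zeta_m=c_{m+1}+n^{-1/2}+\eta\|e_m\|$. For all $u\in\mathcal H$,
$$|\langle e_m,u\rangle|\lesssim(c_{m+1}+n^{-1/2})\|u\|_*+\eta\|e_m\|\|u\|. \tag{9}$$
Moreover, $|e_{m,0}|+\max_kW(e_{m,k})\lesssim\zeta_m$.

*Proof.* By (G1),
$$\langle e_m,u\rangle=\langle r_m,u\rangle_n-\langle\xi,u\rangle_n+\tilde O(\eta\|e_m\|\|u\|). \tag{10}$$
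Together with (4) and Lemma 3, this gives (9). Taking $u=1$ bounds $e_{m,0}$.

Fix $k$ and $t$, and let $u\in\mathcal H$ represent the linear functional $v\mapsto\langle v_k,\chi_{k,t}\rangle$ on $\mathcal H$. Assumption 1(b) gives $\|u\|\lesssim1$, and hence $\|u_j\|\lesssim1$ for all $j$. Testing against constants and univariate functions shows that $u_0=0$ and
$$u_j=\mathbf 1\{j=k\}\chi_{k,t}-\sum_{i\ne j}\mathbb E[u_i|X_j].$$
By (3), $\mathrm{TV}(u_j)\lesssim1$, so $\|u\|_*\lesssim1$. Since $\langle e_{m,k},\chi_{k,t}\rangle=\langle e_m,u\rangle$, the claim follows from (9). ∎

### 6.4 Fitting the Strong Components

**Proposition 2.** Fix $\theta\in(0,1/16)$ and put $\sigma_*=n^{-1/2+7\theta}$. Then $\|e_{T(\sigma)}\|^2\lesssim n^\theta\sigma$ for all $\sigma\in[\sigma_*,1]$.

*Proof.* Put $Q=n^\theta$, and note that $(n\sigma)^{-2}\le\sigma$ throughout this range. For $\sigma\ge1/Q$, the claim follows from (8) with $l=0$.

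Suppose that the claim holds on $[s,1]$ for some $s\in[\sigma_*,1/Q]$. We prove it for $\max(s/Q,\sigma_*)\le\sigma\le s$. At most $1/(2\theta)$ such stages are needed, so the hidden factors remain admissible.

Let $l=T(s)$ and $m=T(\sigma)$. By (8),
$$E(l,m)+\max_{l\le i\le m}\|e_i\|^2\lesssim Qs\le Q^2\sigma. \tag{11}$$
For each $x\in\{s,2s,4s,\dots\}$ below one, the induction hypothesis and (8) give $E(T(2x),T(x))\lesssim Qx$. Here $T(2x)=0$ when $2x\ge1$. Summing (6) over these $O(\log n)$ levels gives $\sum_{i\le l}\alpha c_i\lesssim Q$.

Fix $k$. By the last bound and Assumption 1(d), Lemma 1 applies to $u=e_{l,k}$ with $B\lesssim Q$. We take $\kappa=\sqrt{\sigma/Q}\le1/Q$ and obtain a partition with
$$\|e_{l,k}-\Pi e_{l,k}\|^2\lesssim Q^2\kappa^2=Q\sigma.$$

*Fine scales.* Let $\Psi_i=\|e_{i,k}-\Pi e_{i,k}\|^2$. This quantity changes only in rounds that split on feature $k$. In such a round, put $v=g_i-\Pi g_i$. Then
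$$\Psi_i-\Psi_{i-1}=-2\alpha\langle e_{i-1,k},v\rangle+\alpha^2\|v\|^2.$$
Since $v$ is centered, (10) gives
$$\langle e_{i-1,k},v\rangle=\langle r_{i-1},v\rangle_n-\langle\xi,v\rangle_n-\sum_{j\ne k}\langle e_{i-1,j},v\rangle+\tilde O(\eta\|e_{i-1}\|\|v\|).$$
By (3) and Lemmas 2 and 4, the sum over $j$ is $\tilde O(\kappa c_i\zeta_{i-1})$. Lemma 2 controls the other terms. Therefore
$$\Psi_i-\Psi_{i-1}\lesssim\alpha\kappa c_i^2+\alpha\sqrt\kappa\,c_i\big(n^{-1/2}+\eta\|e_{i-1}\|\big).$$
By (11) and (6), the bracket is $\lesssim\eta Q\sqrt\sigma$, and $\sum_{l<i\le m}\alpha c_i\lesssim Q^2$. Summing over $l<i\le m$,
$$\Psi_m-\Psi_l\lesssim\kappa Q^2\sigma+\sqrt\kappa\,Q^3\eta\sqrt\sigma=Q\sigma\big(\kappa Q+Q^{7/4}\eta\sigma^{-1/4}\big)\le2Q\sigma.$$
The last step uses $\sigma\ge\sigma_*=Q^7\eta^4$. Thus $\Psi_m\lesssim Q\sigma$.

*Coarse scales.* Now let $v=\Pi e_{m,k}$. We have $c_{m+1}\le\sigma$, $n^{-1/2}\le\sigma$ and $\|v\|_*\lesssim\|v\|/\kappa$. By (3) and Lemma 4,
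$$\|v\|^2=\langle e_m,v\rangle-\sum_{j\ne k}\langle e_{m,j},v\rangle\lesssim\big(\sigma/\kappa+\eta\|e_m\|\big)\|v\|.$$
Here $\sigma/\kappa=\sqrt{Q\sigma}$, and (11) gives $\eta\|e_m\|\lesssim\eta Q\sqrt\sigma\le\sqrt{Q\sigma}$.

Hence $\|e_{m,k}\|^2=\Psi_m+\|v\|^2\lesssim Q\sigma$ for every $k$. Lemma 4 gives the same bound for $e_{m,0}^2$. So $\|e_m\|^2\lesssim Q\sigma$, which completes the induction. ∎

## 7 PROOFS

### 7.1 Proof for Theorem 1

We may assume that $\varepsilon<1/4$. Put $\theta=\varepsilon/5$ and $z=n^{-3/8+4\theta}$. Apply (8) between $l=T(\sigma_*)$ and $M=T(n^{-3/4})$. With Proposition 2, this gives
$$\|e_M\|^2\lesssim n^{-1/2+8\theta}\qquad\text{and hence}\qquad\zeta_M\lesssim z.$$
The second bound in (2) follows.

Let $F_k=h_k-e_{M,k}$ be the centered version of $f_{[M],k}$, and let $Z_k=Y-\sum_{j\ne k}F_j$. Then $S_k=\mathrm{Cov}_{\rm val}(F_k,Z_k)$. Since $\xi$ is orthogonal to $\mathcal H$,
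$$\langle F_k,Z_k\rangle=\|h_k\|^2-\langle e_{M,k},h_k\rangle+\sum_{j\ne k}\langle h_k,e_{M,j}\rangle-\sum_{j\ne k}\langle e_{M,k},e_{M,j}\rangle. \tag{12}$$
By (3) and Lemma 4, the two sums are $\tilde O(z\|h_k\|)$ and $\tilde O(z^2)$, respectively.

Next apply (10) with $u=h_k$. The stopping rule, (4) and Assumption 1(d) give $|\langle r_M,h_k\rangle_n|\lesssim n^{-3/4}\le z^2$. With (G3), we obtain $|\langle e_M,h_k\rangle|\lesssim z^2+z\|h_k\|$. The quantity $\langle e_{M,k},h_k\rangle$ differs from $\langle e_M,h_k\rangle$ by the first sum in (12), so it obeys the same bound.

It remains to pass to the validation sample. Since $q_{jk}\lesssim1$ and $\|F_j\|\lesssim1$, we have $\mathbb E[F_k^2Z_k^2]\lesssim\|F_k\|^2$ and $\|Z_k\|\lesssim1$. Condition on the training data, and apply Chebyshev's inequality to the validation means of $F_kZ_k$, $F_k$ and $Z_k$. With probability tending to one, for all $k$,
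$$|S_k-\langle F_k,Z_k\rangle|\lesssim n^{-1/2}\|F_k\|\lesssim z\|h_k\|+z^2.$$

Altogether $|S_k-\|h_k\|^2|\lesssim z\|h_k\|+z^2$. Considering the cases $\|h_k\|\ge z$ and $\|h_k\|<z$ separately, we get
$$\big|\sqrt{\max(S_k,0)}-\|h_k\|\big|\lesssim z.$$
This proves (2), because $4\theta<\varepsilon$.

For independent features, $\langle F_k,Y\rangle=\|h_k\|^2-\langle e_{M,k},h_k\rangle$. The same argument with $Z_k=Y$ then covers ForestInner. ∎

### 7.2 Proof for Corollary 1

Let $d=\lfloor n^{3/4}\rfloor$, and let $X$ be the binned features. Parts (a) and (b) of Assumption 1 are immediate. Part (c) holds because $\Delta_{jk}$ is an average of mixed differences of the pair density with step $1/d$. As in (3), the pair densities are at most $1+\Lambda$.

Let $\bar h_k=\mathbb E[\tilde h_k|X_k]$ and $\omega_k=\tilde h_k-\bar h_k$. Then
$$\mathrm{TV}(\bar h_k)\le\Lambda,\qquad\mathbb E|\omega_k|\le\Lambda/d,\qquad\|\omega_k\|^2\le\Lambda^2/d.$$
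Also $\mathbb E[\omega_k|X_k]=0$, and $|\mathbb E[\omega_j|X_k]|\lesssim1/d$ for $j\ne k$.

We have $h_k=\bar h_k+u_k$, where $u$ is the projection of $\sum_j\omega_j$ on $\mathcal H$. From $\|u\|^2=\sum_{j,k}\langle\omega_j,u_k\rangle\lesssim\|u\|/d$, we get $\|u\|\lesssim1/d$. The normal equations
$$u_k=\sum_{j\ne k}\mathbb E[\omega_j-u_j|X_k]$$
then give $\|u_k\|_\infty\lesssim1/d$. Hence $\mathrm{TV}(h_k)\lesssim1$ and $\|h_k-\tilde h_k\|\lesssim n^{-3/8}$. Apply Theorem 1 with $\varepsilon/2$ and a larger $\Lambda=n^{o(1)}$. ∎

### 7.3 Proof for Theorem 2

Put $\theta=\varepsilon/4$ and $\tau=n^{-3/4+2\theta}$, so that $M=T(\tau)$. On an enlarged probability space, write each $X_k$ as a monotone function of $U_k$, with $U_1,\dots,U_p$ independent and uniform on $[0,1]$. Every leaf is then a box in $U$ that restricts at most $D$ coordinates. There are at most $(pn^2)^D$ possible leaves.

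*Step 1: uniform bounds.* For $1\le K\le n$, let $\Pi_K$ be the orthogonal projection on the span of those products of Haar functions that involve at most $D$ coordinates and whose support has volume at least $1/K$. The constant function is included.

Group these products by their coordinates and resolution levels. There are $\lesssim1$ groups, and within a group the supports are disjoint. So $\|u\|_\infty^2\lesssim K\|u\|^2$ on the range of $\Pi_K$, and this range has dimension $\lesssim K$.

At each resolution level, the Haar component of the indicator of an interval is bounded by one and is supported on at most two dyadic intervals. Taking products and summing over the levels, every leaf $A$ satisfies
$$\|\mathbf 1_A-\Pi_K\mathbf 1_A\|_\infty\lesssim1,\qquad\|\mathbf 1_A-\Pi_K\mathbf 1_A\|^2\lesssim1/K. \tag{13}$$

Consider any $F=\sum_Aw_A\mathbf 1_A$ with $\sum_A|w_A|\le B$, and any $Z\in\{Y,h_1,\dots,h_p\}$. We claim that with probability tending to one, simultaneously for all such $F$, $B$ and $Z$,
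$$|\langle Z,F\rangle_n-\langle Z,F\rangle|\lesssim\|Z\|_\infty\big(n^{-1/4}\|F\|+n^{-3/4}B\big), \tag{14}$$
$$\|F\|\lesssim\|F\|_n+n^{-1/2+\theta}B. \tag{15}$$

For (14), take $K=\sqrt n$. Summed over an orthonormal basis $\{\varphi\}$ of the range of $\Pi_K$, the squares of $\langle Z,\varphi\rangle_n-\langle Z,\varphi\rangle$ have expectation $\lesssim\|Z\|_\infty^2K/n$. Markov's inequality and Cauchy–Schwarz therefore handle $\Pi_KF$. By (13) and Bernstein's inequality, each $\mathbf 1_A-\Pi_K\mathbf 1_A$ contributes $\lesssim\|Z\|_\infty/\sqrt{nK}$, uniformly in $A$.

For (15), take $K=n^{1-2\theta}$. The matrix Chernoff bound gives $\|\Pi_KF\|\le2\|\Pi_KF\|_n$. By (13) and Bernstein's inequality, the population and empirical norms of $F-\Pi_KF$ are both $\lesssim B/\sqrt K$.

*Step 2: the size of the model.* Let $F=f_{[M]}$ and $E=E(0,M)$. A tree $g_m$ with leaf values $w_A$ satisfies
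$$c_m^2=\langle r_{m-1},g_m\rangle_n=\|g_m\|_n^2+\mu\sum_Aw_A^2.$$
So (5) remains valid. Since $\mu\ge1/\Lambda$, we also have $\sum_A|w_A|\lesssim c_m$. We may therefore take $B\lesssim E/\tau$.

By (5), (14), (15) and $\|f^*\|\lesssim n^{-1/4}$,
$$E+\|F\|_n^2\le2\langle Y,F\rangle_n\lesssim n^{-1/4}\|F\|+n^{-3/4}B\lesssim n^{-1/4}\|F\|_n+n^{-\theta}E.$$
Hence $E+\|F\|_n^2\lesssim n^{-1/2}$. It follows that $B\lesssim n^{1/4-2\theta}$ and $\|F\|\lesssim n^{-1/4}$.

*Step 3: the signal.* The score of tree $M+1$ is at least that of the best stump, so $|\langle r_M,h_k\rangle_n|\lesssim\tau$. Chebyshev's inequality gives $\langle Y,h_k\rangle_n=\|h_k\|^2+\tilde O(n^{-3/4})$ for all $k$, with probability tending to one. Applying (14) with $Z=h_k$ yields
$$\langle F,h_k\rangle=\|h_k\|^2+\tilde O(\tau).$$

*Step 4: the score.* Let $\phi_k$ be the expectation of $\hat\phi_k$ over the background sample. By independence, $\phi_k$ is an average of the differences $\mathbb E[F|X_{S\cup\{k\}}]-\mathbb E[F|X_S]$ over sets $S\not\ni k$. Since $\mathbb E(Y|X)$ is additive, each difference has covariance $\langle F,h_k\rangle$ with $Y$.

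The attribution computed from one background point is an average of differences of two values of $F$, each taken at a point with the law of $X$. Its second moment is thus at most $4\|F\|^2$. Consequently $\|\phi_k\|\le2\|F\|$ and $\mathbb E\|\hat\phi_k-\phi_k\|^2\le4\|F\|^2/n$. By Markov's and Chebyshev's inequalities, with probability tending to one,
$$\mathrm{Cov}_{\rm val}(\hat\phi_k,Y)=\langle F,h_k\rangle+\tilde O(n^{-1/2}\|F\|)=\|h_k\|^2+\tilde O(\tau)$$
for all $k$. ∎

### 7.4 Proof for Proposition 1

Let $K$ be the power of two in $[\sqrt n,2\sqrt n)$. Let $N$ be the least power of two that is at least $\max(1,4nv_n)$, so that $N=o(n^{1/4})$. Take independent features that are uniform on $K$ values, and labels $Y\in\{\pm1\}$.

Divide the values of $X_1$ into $N$ equal groups. Independently in each group, choose one value uniformly and set $h=\pm n^{-1/4}$ there, with a random sign. Set $h=0$ elsewhere, and let $\mathbb E(Y|X)=h(X_1)$. Then $\mathrm{TV}(h)\le2Nn^{-1/4}=o(1)$, and for large $n$,
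$$\mathrm{Var}(h)\ge\frac{N}{K\sqrt n}\Big(1-\frac NK\Big)\ge v_n.$$

Let $h'$ be an independent copy of $h$. The $\chi^2$ divergence between this mixture and the null $h=0$ satisfies
$$1+\chi^2=\mathbb E(1+\langle h,h'\rangle)^{2n}\le\mathbb Ee^{2n\langle h,h'\rangle}\le\Big(1+\frac NK(\cosh2-1)\Big)^N\le e^{3N^2/K}\to1.$$
So their total variation distance tends to zero. ∎

### 7.5 Proof for Theorem 3

We first record a form of the argument of Jones (1987).

**Lemma 5.** For all $l<m$, we have $\|f_{[m]}-f_{[l]}\|_n^2\le6E(l,m)$.

*Proof.* Choose $j\in\{l,\dots,m-1\}$ to minimize $c_{j+1}$. By (4), $|\langle r_j,f_i\rangle_n|\le\alpha c_i^2$ for $l<i\le m$. With (5),
$$\begin{aligned}
\|r_l-r_j\|_n^2&=\|r_l\|_n^2-\|r_j\|_n^2-2\langle r_l-r_j,r_j\rangle_n\le4E(l,j),\\
\|r_j-r_m\|_n^2&=\|r_m\|_n^2-\|r_j\|_n^2+2\langle r_j-r_m,r_j\rangle_n\le2E(j,m).
\end{aligned}$$
Combine these using the triangle inequality and Cauchy–Schwarz. ∎

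**Construction.** Let $d$ be the largest power of two not exceeding $n^{3/4}$. Put
$$\theta=\varepsilon/5,\qquad s=n^{-\beta+2\theta},\qquad\delta=1/(ns)=n^{\beta-1-2\theta}.$$
Each of $n^{-1/2}$, $n^{-\beta/2}$, $\delta$ and $\sqrt{d/n}$ is smaller than the next by a power of $n$.

Under $P_0$, the features are independent and uniform on $d$ values, and $Y$ is an independent random sign. Let $T=T(s)$ in the $P_0$ run.

Let $I$ be an interval of $2\lceil dn^{-\beta}/2\rceil$ values. Let $J$ be the interval of $\lceil dn^{1-2\beta+2\theta}\rceil$ values immediately to its right. We obtain the $P_k$ data from the $P_0$ data by changing only the samples with $X_k\in I$. For each of them, we redraw $X_k$ uniformly from the left half of $I$ if $Y=1$, and from the right half if $Y=-1$.

The features remain independent and uniform. The regression function $h_k$ equals $1$ and $-1$ on the two halves of $I$ and is zero elsewhere. Thus $\mathrm{TV}(h_k)=4$ and $n^{-\beta}\le\|h_k\|^2\lesssim n^{-\beta}$.

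We place $I\cup J$ uniformly at random among a maximal family of disjoint translates in the middle half of the range. Every event used below has probability $1-o(1)$ on average over this choice, so some fixed location works. We work on the good event of Section 6.1 for both datasets.

**Step 1: the null run is small near $I$.** By (8), $E(0,T)\lesssim\delta^2$ in the $P_0$ run. For that run, let $\Phi_i=\max_{m\le T}|f_{[m]}(\mathbf x_i)|$.

We have $T\le n^3$, and every initial segment of rounds is a union of dyadic blocks, with at most one block of each length. For a fixed length, Lemma 5 bounds the sum of the squared norms of the block increments by $6E(0,T)$. Summing over the $O(\log n)$ lengths, as in the Rademacher–Menshov inequality, gives $\|\Phi\|_n\lesssim\delta$.

With probability tending to one, the interval $I$ contains $\lesssim n^{1-\beta}$ training samples, and $J$ contains $(1+o(1))n^{2-2\beta+2\theta}$. Markov's inequality over the location then gives
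$$\sum_{i:\,x_{i,k}\in I\cup J}(\Phi_i+\delta)\lesssim n^{2-2\beta+2\theta}\delta=n^{1-\beta}. \tag{16}$$

For $t'\in J$, let $Z(t')$ be the sum of the training labels with $x_{i,k}\in J$ and $x_{i,k}\le t'$. Given the $P_0$ features, this is a simple random walk. With probability tending to one, it is observed at gaps of at most $4n^{1/4}$ steps. By the reflection principle, with probability tending to one,
$$\max_{t'\in J}Z(t')\ge n^{1-\beta+\theta/2},\qquad\min_{t'\in J}Z(t')\le-n^{1-\beta+\theta/2}. \tag{17}$$

**Step 2: no split falls inside $I$.** Let $m\le T+1$. Suppose that the two runs have the same first $m-1$ trees and that none of these splits feature $k$ inside $I$. The two runs then have the same residual vector.

Suppose that in either run, $g_m$ splits feature $k$ at a threshold $t$ inside $I$, with leaf values $a$ and $b$. Then $a\ne b$, since ties favor the single leaf. Each leaf contains at least $n/5$ samples. By (G2) for the $P_0$ data, the labels in a leaf sum to $\tilde O(\sqrt n+n^{1-\beta})$. Since $\|\Phi\|_n\lesssim\delta$, it follows that $|a|+|b|\lesssim\delta$.

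Moving the threshold to any $t'\in J$ cannot improve (1). Therefore
$$(a-b)\sum_{i:\,t<x_{i,k}\le t'}\Big(y_i-f_{[m-1]}(\mathbf x_i)-\frac{a+b}2\Big)\le0\qquad\text{for all }t'\in J.$$
By (16), the sum equals $Z(t')+\tilde O(n^{1-\beta})$. By (17), it is strictly positive for some $t'$ and strictly negative for another. This is a contradiction.

So neither run splits inside $I$. Every other candidate stump has the same objective value in both runs, so they choose the same tree. Induction on $m$ proves part 1. In particular, $T=T(s)$ in both runs.

**Step 3: the risk stays large.** Consider a power of two $K\in[n^{1/4},d]$, and cut the range of $X_1$ into $K$ equal cells $C$. With probability tending to one, for all such $K$, each cell contains at least $n/(2K)$ of the $P_0$ training samples.

Given those features, $n\sum_C|\langle Y,\mathbf 1_C\rangle_n|$ has mean at least $\sqrt{nK}/2$ by Khintchine's inequality, and variance at most $n$. So it falls below $\sqrt{nK}/4$ with probability at most $16/K$. Passing to the $P_k$ data changes it by $\tilde O(n^{1-\beta})$. Hence, with probability tending to one, in both datasets and for all such $K$,
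$$\sum_C|\langle Y,\mathbf 1_C\rangle_n|\ge\tfrac18\sqrt{K/n}. \tag{18}$$

Now fix either run and any $m\ge T$. Define
$$E=E(0,m),\qquad\sigma=\min(s,c_1,\dots,c_m),\qquad\delta'=\min\big(1/(n\sigma),\sqrt{d/n}\big)\ge\delta,$$
with $1/0=\infty$. Some $j\le m$ has $c_{j+1}\le\sigma$. For this $j$, (4) gives $|\langle r_j,\mathbf 1_C\rangle_n|\le3\sigma$ for every cell.

Take $K$ to be the largest power of two not exceeding $\min(d,1/(48^2n\sigma^2))$. It is of order $n\delta'^2$, so $K\ge n^{1/4}$. From (18),
$$\|f_{[j]}\|_n\ge\sum_C|\langle f_{[j]},\mathbf 1_C\rangle_n|\ge\tfrac18\sqrt{K/n}-3K\sigma\ge\tfrac1{16}\sqrt{K/n}.$$
By Lemma 5, it follows that $\delta'^2\lesssim E$.

Let $F=f_{[m]}-\mathbb Ef_{[m]}$. By (5),
$$E\le2\langle Y,f_{[m]}\rangle_n=2\langle Y,1\rangle_n\,\mathbb Ef_{[m]}+2\langle f^*,F\rangle_n+2\langle\xi,F\rangle_n.$$
By Lemma 5, the first term is $\tilde O(\sqrt{E/n})=o(E)$. The second is $\lesssim\delta'\|F\|$. For the third, we have two bounds. Lemma 3 and (6) give $\lesssim(\|F\|E/(n\sigma))^{1/2}$, and (G2) applied to single values gives $\lesssim\sqrt{d/n}\,\|F\|$.

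Using whichever bound corresponds to the minimum in $\delta'$, we get $E\lesssim\delta'\|F\|\lesssim\sqrt E\,\|F\|$. Hence
$$\delta^2\lesssim E(0,m)\lesssim\mathrm{Var}(f_{[m]})\qquad\text{for all }m\ge T. \tag{19}$$
Finally, $\|f^*\|$ is smaller than $\delta$ by a power of $n$, and $\delta^2=n^\theta\cdot n^{2\beta-2-\varepsilon}$. This proves part 2. ∎

### 7.6 Proof for Theorem 4

For $M\le T$, the two scores agree by part 1 of Theorem 3. We show that both are negative for all $M\ge T$.

Fix either run and put $F_M=f_{[M]}-\mathbb Ef_{[M]}$. Since $p=1$, the difference $f_{m,1}-f_m$ is constant. Expanding the variance of $f_{[M]}$ gives
$$\mathrm{TreeInner}_1(M)=\mathrm{Cov}_{\rm val}(F_M,Y)-\tfrac12\mathrm{Var}_{\rm val}(F_M)+\tfrac12\sum_{m\le M}\mathrm{Var}_{\rm val}(f_m). \tag{20}$$

Property (G1) also holds for the validation sample, with probability tending to one. So $\mathrm{Var}_{\rm val}(F_M)\ge\|F_M\|^2/2$. By (19), the last sum in (20) is $\lesssim\alpha E(0,M)\lesssim\alpha\|F_M\|^2$. The hidden factor is a fixed power of $\log n$, so this sum is $o(\|F_M\|^2)$ if $C_0$ is large enough.

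For the first term, note that $E(0,M)\le1$. Cut $[0,1]$ into intervals of length $n^{-2}$, and keep the first round at which $E(0,M)$ enters each of them. By Lemma 5, every $F_M$ is within $O(1/n)$ of one of these at most $n^2+1$ functions.

Condition on the training data and the validation features. Hoeffding's inequality and a union bound give, with probability tending to one,
$$|\langle\xi,F_M\rangle_{\rm val}|\lesssim n^{-1/2}\|F_M\|+1/n\qquad\text{for all }M.$$
Also $|\langle Y,1\rangle_{\rm val}|\lesssim n^{-1/2}$. Therefore
$$|\mathrm{Cov}_{\rm val}(F_M,Y)|\lesssim(\|f^*\|+n^{-1/2})\|F_M\|+1/n.$$
By (19), this is $o(\|F_M\|^2)$ uniformly in $M\ge T$. So (20) is negative.

For the uncentered score, the analogue of (20) is
$$\langle f_{[M]},Y\rangle_{\rm val}-\tfrac12\|f_{[M]}\|_{\rm val}^2+\tfrac12\sum_{m\le M}\|f_m\|_{\rm val}^2-\sum_{m\le M}p_m(\text{root})\langle1,r_{m-1}\rangle_{\rm val}.$$
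Lemma 5 and (19) give $\max_{m\le M}\|f_{[m]}\|\lesssim\|F_M\|$, so the first three terms are handled as before. When $\lambda=0$, we have $p_m(\text{root})=\alpha(1-\alpha)^{m-1}\langle Y,1\rangle_n$, and hence $\sum_m|p_m(\text{root})|\lesssim n^{-1/2}$. The last term is therefore $\tilde O(n^{-1/2}\|F_M\|)=o(\|F_M\|^2)$, and the uncentered score is negative as well. ∎
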